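\documentclass[11pt,oneside]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax-Optimal Integral Allocation for the Dark Pool Problem
with Risk-Set Loss Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dark pool problem, a trader repeatedly splits an order of at most $V$ indivisible units among $K$ venues and sees only how many units each venue executes. Agarwal, Bartlett and Dama (2010) gave an efficient algorithm with regret of order $T^{2/3}$ over $T$ rounds, and a lower bound of order $\sqrt{TV(K+V\ln K)}$. We determine the minimax pseudo-regret against adaptive adversaries, up to universal constants and for all $K$, $V$ and $T$, and attain it in polynomial time. For $T\ge K$ the rate is
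\[
 V\sqrt{T\ln K}+\sqrt{TVK\ln(2V)}.
\]
Thus, when $V\ge K$, censoring and indivisibility together cost only a constant factor. When venues greatly outnumber units, changing order sizes cost a factor $\sqrt{\ln(2V)}$ beyond the earlier lower bound. The policy uses no forced exploration. It divides each observed loss increment by the planned mass at risk, instead of by the probability of observing it. We also prove a high-probability bound and obtain regret without logarithmic factors for the censored newsvendor with integer orders.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many sequential decisions consist of dividing a stock of goods among outlets with unknown demand. A standard model in learning theory is the \emph{dark pool problem} \cite{Ganchev2009,Agarwal2010}. A dark pool is a trading venue that hides its order book. A trader receives orders of varying sizes, splits each among several venues, and wants as many units executed as possible. A retailer who shares limited shelf space among perishable products faces the same problem.

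The difficulty comes from two features acting together. Feedback is \emph{right-censored}: a venue that executes everything it receives does not reveal how much more it could have taken. The goods are also \emph{indivisible}. With divisible goods, the censored observation gives a subgradient of the loss, and online convex optimization applies. With indivisible goods, a fractional plan must be rounded, and its slope may be visible only when it is rounded up.

Suppose a plan assigns $7.001$ units to a venue. Unbiased rounding sends the eighth unit once in a thousand rounds, so the importance-weighted estimate of that unit's loss can have variance close to a thousand. Sending it more often wastes volume if the plan was right. An optimal policy has to (i)~learn about such rarely sent units without forcing exploration, (ii)~share what it learns across order sizes, and (iii)~exploit the fact that a large order can test many venues at once.

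\subsection{Related work}\label{sec:related}

Ganchev, Kearns, Nevmyvaka and Wortman Vaughan \cite{Ganchev2009} introduced the problem with i.i.d.\ liquidities. They showed that greedy allocation on optimistically modified Kaplan--Meier estimates \cite{Kaplan1958} becomes near-optimal after polynomially many rounds.

\paragraph{Adversarial dark pools}
The closest work is that of Agarwal, Bartlett and Dama \cite{Agarwal2010}, whose model and benchmark we use. For fractional allocations they proved that the optimal regret has order $V\sqrt{T\ln K}$, using one exponentiated-gradient learner per unit. For integral allocations they added rounding and forced exploration, which gives regret of order $T^{2/3}$. Their lower bound for this case is $\Omega(\sqrt{TV(K+V\ln K)})$. To our knowledge, the optimal rate for integral allocations has remained open.

\paragraph{Combinatorial bandits and inventory control}
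A $\sqrt T$ dependence alone follows from general tools. Running the semi-bandit algorithm of \cite{Audibert2014} separately for each order size gives $O(V^{3/2}\sqrt{KT})$, or $O(V\sqrt{KT})$ if the size is fixed. Both bounds exceed the optimal rate by polynomial factors. Wen \cite{Wen2025} obtains a rate of the same shape as ours, up to logarithms, for semi-bandits with graph feedback in which every set of a fixed size can be played. Here a venue's units must be taken in order, and the size changes. Lugosi, Markakis and Neu \cite{Lugosi2017} treat the adversarial censored newsvendor, for which their regret is optimal up to logarithmic factors, and a combinatorial extension. Logarithmic factors are also known to be necessary for bandits with expert advice \cite{Ito2024,Chase2025}.

\paragraph{Techniques that we borrow}
Entropic updates on an assignment polytope are due to Helmbold and Warmuth \cite{Helmbold2009}. Power regularizers for bandits go back to \cite{Audibert2009}, the tuning of their exponent appears in \cite{Kale2014,Eldowa2023}, and sums of regularizers appear in \cite{Bubeck2018}. Our high-probability bound uses implicit exploration \cite{Kocak2014,Neu2015}.

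\subsection{Contributions}\label{sec:contributions}

Our main result, Theorem~\ref{thm:minimax}, shows that for all $K\ge2$ and $V,T\ge1$ the minimax pseudo-regret has order
\[
 \min\Bigl\{TV,\ V\sqrt{T\ln K}
 +\sqrt{TVK\ln\bigl(2+\min\{V,TV/K\}\bigr)}\Bigr\}.
\]

The upper bound is attained by \textbf{RS-MD}, mirror descent with a risk-set loss estimator (Theorem~\ref{thm:upper}). The estimator can be strongly biased, but its bias only favors the benchmark, and its weighted second moment is at most one. A second tuning controls the realized regret with high probability (Theorem~\ref{thm:hp}).

The matching lower bound requires a new construction (Theorem~\ref{thm:lower}). Venues become good at hidden times as the order size grows. The learner must either leave many venues unresolved or pay to learn when the good ones changed. This construction uses an adaptive adversary. For $V\ge K$ it is not needed, and our rate is then optimal for oblivious and i.i.d.\ liquidities as well.

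\subsection{Organization}
Section~\ref{sec:estimation} develops the estimator for a single round. Section~\ref{sec:model} gives the sequential model, the algorithm and the regret bounds. Section~\ref{sec:consequences} applies them to standard special cases, and Section~\ref{sec:conclusion} states what remains open. Complete proofs are in the supplementary sections.

\section{Risk-set estimation and moment inequalities}\label{sec:estimation}

\subsection{Censored allocation preliminaries}

Write $[n]=\{1,\dots,n\}$ and fix a volume $v\in[V]$. An allocation is a vector $a\in\mathbb Z_{\ge0}^K$ with $\sum_i a_i=v$. Venue $i$ has liquidity $s_i\in\{0,\dots,V\}$ and reports the \emph{fill} $\min\{a_i,s_i\}$. The loss is the unexecuted volume $\sum_i(a_i-s_i)_+$. Our upper bounds use only the following structure.

\begin{assumption}\textbf{(Nondecreasing unit losses)}\label{ass:loss}
The loss is $L(a)=\sum_iL_i(a_i)$, where $L_i(n)=\sum_{j=1}^n\ell_i(j)$ and
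\[
 0=:\ell_i(0)\le\ell_i(1)\le\dots\le\ell_i(V)\le1 .
\]
After playing $a$, the learner observes $\ell_i(j)$ for all $j\le a_i$.
\end{assumption}

The dark pool problem is the case $\ell_i(j)=\one\{j>s_i\}$.

\subsubsection{Routing lists and the mass at risk}

A \emph{routing list} $\pi\in[K]^V$ sends the $w$th unit of every order to venue $\pi_w$. At volume $v$ its allocation is $u_i^\pi(v)=|\{w\le v:\pi_w=i\}|$. We also record the position that a unit takes within its venue. Call $(i,j)$ the $j$th \emph{slot} of venue $i$, and let
\[
 \cZ=\Bigl\{z\in\mathbb R_{\ge0}^{[V]\times[K]\times[V]}:\
 \sum_{i,j}z_{wij}=1\ \text{for all }w,\quad
 \sum_wz_{wij}\le1\ \text{for all }i,j\Bigr\}.
\]
A \emph{plan} $z\in\cZ$ is a fractional assignment of units to slots. The list $\pi$ corresponds to the plan $z^\pi_{wij}=\one\{\pi_w=i,\ u_i^\pi(w)=j\}$.

\begin{definition}\textbf{(Mass at risk)}
At volume $v$, the mass of a plan beyond level $n$ of venue $i$ is
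\[
 Y_i(n;z)=\sum_{w\le v}\sum_{j>n}z_{wij}.
\]
\end{definition}

This quantity is linear in $z$. Each unit has total mass one, each slot holds at most one, and a list occupies the slots of a venue in order. These three facts give
\begin{equation}\label{eq:mass}
 \sum_iY_i(0;z)=v,\qquad
 Y_i(n;z)\ge Y_i(0;z)-n,\qquad
 Y_i(n;z^\pi)=\bigl(u_i^\pi(v)-n\bigr)_+ .
\end{equation}

\subsubsection{Rounding a plan}

For a plan $z$ with positive entries, put
\begin{equation}\label{eq:levels}
 X_i=Y_i(0;z),\qquad n_i=\lceil X_i\rceil-1,\qquad
 p_i=X_i-n_i,\qquad Y_i=Y_i(n_i;z).
\end{equation}
Then $0\le n_i\le V-1$ and $0<p_i\le1$. By \eqref{eq:mass},
\begin{equation}\label{eq:key}
 p_i\le Y_i .
\end{equation}
We round by systematic sampling \cite{Madow1949}. With $P_i=p_1+\dots+p_i$, $P_0=0$ and $U$ uniform on $[0,1)$, set
\begin{equation}\label{eq:round}
 \xi_i=\lfloor P_i+U\rfloor-\lfloor P_{i-1}+U\rfloor,\qquad a_i=n_i+\xi_i .
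\end{equation}
Each $\xi_i$ is Bernoulli with mean $p_i$. Since $P_K=v-\sum_in_i$ is an integer, $\sum_ia_i=v$ always.

\subsection{The estimator and its moments}

Let $c_i=\ell_i(n_i)$ and $d_i=\ell_i(n_i+1)-\ell_i(n_i)$. The learner always observes $c_i$, and observes $d_i$ when $\xi_i=1$.

\begin{definition}\textbf{(Risk-set estimator)}
For a parameter $\gamma\ge0$, define
\begin{equation}\label{eq:estimator}
 h_i=\frac{\xi_id_i}{Y_i+\gamma},\qquad
 g(z')=\sum_i\bigl[c_iY_i(0;z')+h_iY_i(n_i;z')\bigr]\quad(z'\in\cZ).
\end{equation}
\end{definition}

The estimated loss $g$ is linear with nonnegative coefficients. In the dark pool problem, $\xi_id_i$ indicates that the liquidity was seen to end exactly at level $n_i$. Thus $h_i$ has the form of a Nelson--Aalen hazard increment \cite{Aalen1978}, an observed event divided by an amount at risk. The amount at risk is measured in the plan, and the realized allocation does not enter it.

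\begin{lemma}\textbf{(One-round regret decomposition)}\label{lem:oneround}
Under Assumption~\ref{ass:loss}, for every list $\pi$, with $u=u^\pi(v)$,
\[
 L(a)-L(u)\le g(z)-g(z^\pi)+\sum_ic_i(\xi_i-p_i)+\gamma\sum_ih_i
 +\sum_i(h_i-d_i)(u_i-n_i)_+ .
\]
\end{lemma}

\begin{lemma}\textbf{(Moment inequalities)}\label{lem:moments}
For every venue, with expectations taken over $U$,
\[
 \E h_i\le d_i,\qquad h_i^2Y_i\le h_i,\qquad \E e^{\gamma(h_i-d_i)}\le1 .
\]
\end{lemma}

Section~\ref{app:estimator} proves both lemmas. For $\gamma=0$ they give
\begin{equation}\label{eq:linearize}
 \E\bigl[L(a)-L(u^\pi(v))\bigr]\le\E\bigl[g(z)-g(z^\pi)\bigr],
 \qquad \E[h_i^2Y_i]\le1 .
\end{equation}

\begin{remark}\textbf{(Comparison with importance weighting)}
The unbiased estimate $\xi_id_i/p_i$ has weighted second moment $d_i^2Y_i/p_i$, which is unbounded when $X_i$ lies just above an integer. Dividing by $Y_i$ charges the plan only for the increment that the learner actually incurred. Inequality \eqref{eq:key} ensures that no list is overcharged on average.
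\end{remark}

\section{The dark pool model and RS-MD algorithm}\label{sec:model}

\paragraph{Notation for the sequential setting}
We add a round index $t$ to the quantities of Section~\ref{sec:estimation}. The expectation $\E_t$ conditions on the past and on the adversary's choice in round $t$, and averages over that round's rounding.

\subsection{Dark pool model}

Fix $K\ge2$ and $V,T\ge1$. In round $t\in[T]$, the adversary chooses a volume $v_t\in[V]$ and liquidities $s_t$. It may randomize and may use the learner's earlier allocations. The learner sees $v_t$, chooses an allocation $a_t$, and observes the fills.

\begin{definition}\textbf{(Regret and minimax pseudo-regret)}
The regret against a list $\pi$ and the minimax pseudo-regret are
\[
 R_T(\pi)=\sum_{t=1}^T\bigl[L_t(a_t)-L_t(u^\pi(v_t))\bigr],\qquad
 \cR^*(K,V,T)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{\pi}\ \E R_T(\pi).
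\]
\end{definition}

To track the cost of changing volumes, suppose that every $v_t$ lies in a known set $v^{(1)}<\dots<v^{(M)}=V$. The unrestricted problem has $M=V$. With $v^{(0)}=0$, define the blocks $B_m=\{v^{(m-1)}+1,\dots,v^{(m)}\}$. Each set $[v_t]$ is a union of blocks.

\subsection{The RS-MD algorithm}

The estimated loss has three parts: the slopes $c_i$, the increments $h_i$ at venues with $n_i\ge1$, and the increments at venues with $n_i=0$. We give each its own regularizer. For a plan $z$ write
\[
 x_{wi}=\sum_jz_{wij},\qquad y_{mi}=\sum_{w\in B_m}x_{wi},
\]
and let $\beta=1/(2+\ln M)$. Define regularizers $\Psi_\nu$, ranges $D_\nu$ and variance bounds $S_\nu$ by
\begin{align*}
 \Psi_1&=\sum_{w,i}x_{wi}\ln x_{wi}, & D_1&=V\ln K, & S_1&=V,\\
 \Psi_2&=\sum_{w,i,j}z_{wij}\ln z_{wij}, & D_2&=V\ln(KV), & S_2&=\min\{K,V\},\\
 \Psi_3&=-\sum_{m,i}\frac{y_{mi}^{1-\beta}}{\beta(1-\beta)}, &
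 D_3&=\frac{(MK)^\beta V^{1-\beta}}{\beta(1-\beta)}, & S_3&=K^{1-\beta}V^\beta .
\end{align*}
Let $\Psi=\sum_\nu\Psi_\nu/\eta_\nu$, with Bregman divergence
$\cB(z',z)=\Psi(z')-\Psi(z)-\langle\nabla\Psi(z),z'-z\rangle$.

\begin{definition}\textbf{(Two tunings)}
The \emph{expectation tuning} takes $\gamma=0$ and $\eta_\nu=\sqrt{2D_\nu/(TS_\nu)}$. The \emph{confidence tuning} at level $\delta\in(0,1)$ keeps $\eta_1$, omits $\Psi_3$ by setting $1/\eta_3=0$, and takes
\[
 \Lambda=\ln(3KV^2/\delta),\qquad \eta_2=\gamma=\sqrt{V\Lambda/(KT)} .
\]
\end{definition}

Let $z^0$ be the plan with all entries $1/(KV)$. To keep the iterates positive, we work in $\cZ'=(1-\zeta)\cZ+\zeta z^0$ with $\zeta=1/(TV)$. The update only has to find an approximate minimizer of $g_t+\cB(\cdot,z_t)$, namely a point $z_{t+1}\in\cZ'$ with
\begin{equation}\label{eq:update}
 \bigl\langle\nabla g_t+\nabla\Psi(z_{t+1})-\nabla\Psi(z_t),\ z-z_{t+1}\bigr\rangle\ge-1/T
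 \qquad\text{for all }z\in\cZ'.
\end{equation}
Section~\ref{app:time} shows that this takes time polynomial in $K$, $V$ and $T$.

\begin{algorithm}[ht]
\caption{Risk-set mirror descent (RS-MD)}\label{alg:main}
\begin{algorithmic}[1]
\Require $K$, $V$, $T$, the set of possible volumes, and a tuning.
\State Set $z_1=z^0$.
\For{$t=1,\dots,T$}
 \State Receive $v_t$ and compute $n_{t,i}$, $p_{t,i}$ and $Y_{t,i}$ from $z_t$ by \eqref{eq:levels}.
 \State Draw $a_t$ by \eqref{eq:round}, submit it, and observe the fills.
 \State Form the estimated loss $g_t$ by \eqref{eq:estimator}.
 \State Compute $z_{t+1}\in\cZ'$ satisfying \eqref{eq:update}.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret analysis}

\subsubsection{Upper bounds}

Define the stability term $\Delta_t=g_t(z_t)-g_t(z_{t+1})-\cB(z_{t+1},z_t)$.

\begin{lemma}\textbf{(Decomposition of the estimated regret)}\label{lem:md}
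Under either tuning, for every list $\pi$,
\[
 \sum_{t=1}^T\bigl[g_t(z_t)-g_t(z^\pi)\bigr]
 \le\sum_\nu\frac{D_\nu}{\eta_\nu}+\sum_{t=1}^T\Delta_t+\zeta\sum_{t=1}^Tg_t(z^0)+1 .
\]
\end{lemma}

\begin{lemma}\textbf{(Bound on the stability term)}\label{lem:stability}
Under the expectation tuning, $\E_t\Delta_t\le\frac12\sum_\nu\eta_\nu S_\nu$. Under the confidence tuning, $\Delta_t\le\frac12\eta_1V+\frac12\gamma\sum_ih_{t,i}$.
\end{lemma}
\begin{proof}[Proof sketch]
Each part of $g_t$ is linear in the variables of one regularizer. The slopes contribute at most the volume, and each increment contributes at most one in expectation by \eqref{eq:linearize}. Section~\ref{app:upper} proves both lemmas and the next two theorems.
\end{proof}

\begin{theorem}\textbf{(Expected regret of RS-MD)}\label{thm:upper}
Under Assumption~\ref{ass:loss}, RS-MD with the expectation tuning satisfies, for every adversary and every list $\pi$,
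\[
 \E R_T(\pi)\le4V\sqrt{T\ln K}+4\sqrt{TVK(2+\ln M)}+2 .
\]
\end{theorem}

\begin{theorem}\textbf{(High-probability regret of RS-MD)}\label{thm:hp}
Under Assumption~\ref{ass:loss}, RS-MD with the confidence tuning satisfies, for every adversary and with probability at least $1-\delta$,
\[
 \max_\pi R_T(\pi)\le2V\sqrt{T\ln(3K/\delta)}+5\sqrt{TVK\ln(3KV^2/\delta)}+4 .
\]
\end{theorem}

\subsubsection{Lower bounds}

The first lower bound is the reduction from prediction with expert advice used in \cite{Agarwal2010}. We include a proof that covers every horizon.

\begin{lemma}\textbf{(Full-information lower bound)}\label{lem:experts}
We have $\cR^*(K,V,T)\ge\frac1{32}\min\{TV,V\sqrt{T\ln K}\}$. This holds with constant volume and i.i.d.\ liquidities, even if the liquidities are revealed and fractional allocations are allowed.
\end{lemma}

The second shows that the factor $\ln M$ in Theorem~\ref{thm:upper} is necessary.

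\begin{theorem}\textbf{(Lower bound with changing volumes)}\label{thm:lower}
If $K>16V$, then for every integer $1\le M\le\min\{V,T\}$,
\[
 \cR^*(K,V,T)\ge2^{-10}\min\Bigl\{\frac{TV}M,\ \sqrt{TVK\ln(2M)}\Bigr\}.
\]
The adversary uses only the volumes $m\lfloor V/M\rfloor$ with $m\in[M]$.
\end{theorem}
\begin{proof}[Proof sketch]
The volume grows in $M$ stages, and each new unit of a hidden list makes a random venue good. The adversary sets a venue's bias inversely proportional to the posterior probability that it is good. Every unresolved venue then costs the learner at least a fixed amount per round, and information has the same price at every venue. A learner that rules out most venues in most stages avoids the first cost. But the last stage in which a good venue was ruled out then reveals when it became good. This amounts to order $\ln M$ nats per unit, for which the learner must have paid. Section~\ref{app:lower} gives the proof.
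\end{proof}

\subsubsection{The minimax rate}

\begin{theorem}\textbf{(Minimax regret of the dark pool problem)}\label{thm:minimax}
For all $K\ge2$ and $V,T\ge1$, the quantity $\cR^*(K,V,T)$ lies between two universal positive multiples of
\[
 \min\Bigl\{TV,\ V\sqrt{T\ln K}
 +\sqrt{TVK\ln\bigl(2+\min\{V,TV/K\}\bigr)}\Bigr\}.
\]
The upper bound is attained in time polynomial in $K$, $V$ and $T$.
\end{theorem}
\begin{proof}[Proof sketch]
For $T\ge K$, apply Theorem~\ref{thm:upper} with $M=V$. For shorter horizons, first round the volumes to a coarser grid. The lower bound combines Lemma~\ref{lem:experts} with Theorem~\ref{thm:lower}. Section~\ref{app:minimax} checks all cases.
\end{proof}

\section{Consequences for standard models}\label{sec:consequences}

\paragraph{Large orders}
If $V\ge K$, then $K\ln(2V)=O(V\ln K)$, and the minimax rate is $\min\{TV,V\sqrt{T\ln K}\}$. By Lemma~\ref{lem:experts}, full information and divisible goods would improve it by at most a constant factor. Theorem~\ref{thm:hp} bounds the realized regret by $O(V\sqrt{T\ln(K/\delta)})$.

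\paragraph{Constant volume}
Take $M=1$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and use Lemma~\ref{lem:experts}. The minimax rate for constant volume is then $\min\{TV,\sqrt{TV(K+V\ln K)}\}$ for all $K$ and $V$. The lower bound of \cite{Agarwal2010} is therefore tight for constant volume, although it is not tight in general.

\paragraph{Independent liquidities}
In the model of \cite{Ganchev2009}, slot $(i,j)$ is filled with probability $\Prob(s_i\ge j)$, which is nonincreasing in $j$. Sorting the slots by this probability gives one list that is optimal at every volume. Theorem~\ref{thm:upper} thus bounds the regret against a trader who knows the distributions. By Lemma~\ref{lem:experts}, the resulting rate is optimal when $V\ge K$.

\paragraph{The censored newsvendor}
A retailer orders $a\in\{0,\dots,V\}$ units, observes the sales $\min\{a,s\}$, and pays $c_o(a-s)_++c_u(s-a)_+$ with known $c_o,c_u>0$. Take $K=2$, constant volume $V$, and
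\[
 \ell_1(j)=\one\{j>s\},\qquad \ell_2(j)=c_u/(c_o+c_u).
\]
Then $(c_o+c_u)L(a,V-a)$ equals the retailer's cost plus $c_u(V-s)$, which does not depend on $a$. Theorem~\ref{thm:upper} gives expected regret $O((c_o+c_u)V\sqrt T)$ for every sequence of integer demands. For this set of order levels, it removes the logarithmic factors from the guarantee of \cite{Lugosi2017}.

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax pseudo-regret of integral dark pool allocation up to universal constants. Normalizing censored losses by the mass at risk removes the need for forced exploration, and a change-point construction identifies the cost of varying order sizes.

Three questions remain. When $K$ is much larger than $V$, we do not know whether an oblivious adversary can force the extra factor $\sqrt{\ln(2V)}$. In the same regime, our bound on the realized regret has $\ln K$ in place of the smaller logarithm in Theorem~\ref{thm:minimax}. Finally, RS-MD solves a convex program in $KV^2$ variables each round, and a near-linear update would be more useful in practice.

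\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}
{\Large Supplementary Materials}
\end{center}

\section{Properties of the Risk-Set Estimator}\label{app:estimator}

\begin{proof}[Proof of Lemma~\ref{lem:oneround}]
Fix a venue. Its unit losses are at most $c_i$ up to level $n_i$ and at least $c_i+d_i$ above it. Hence
\[
 L_i(u_i)\ge L_i(n_i)+c_i(u_i-n_i)+d_i(u_i-n_i)_+,
 \qquad L_i(a_i)=L_i(n_i)+(c_i+d_i)\xi_i .
\]
Subtract, and substitute $n_i=X_i-p_i$ and $d_i\xi_i=h_i(Y_i+\gamma)$. This gives
\begin{align*}
 L_i(a_i)-L_i(u_i)
 &\le c_i(X_i-u_i)+h_i\bigl(Y_i-(u_i-n_i)_+\bigr)\\
 &\quad+c_i(\xi_i-p_i)+\gamma h_i+(h_i-d_i)(u_i-n_i)_+ .
\end{align*}
By \eqref{eq:mass}, the two terms on the first line sum over $i$ to $g(z)-g(z^\pi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
By \eqref{eq:key}, $\E h_i=d_ip_i/(Y_i+\gamma)\le d_i$. The second inequality follows from $h_iY_i\le1$. For the third, use $\gamma/(Y_i+\gamma)\le\ln(1+\gamma/Y_i)$ and $0\le\xi_id_i\le1$ to obtain
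\[
 e^{\gamma h_i}\le(1+\gamma/Y_i)^{\xi_id_i}\le1+\gamma\xi_id_i/Y_i .
\]
By \eqref{eq:key}, the right side has mean at most $1+\gamma d_i\le e^{\gamma d_i}$.
\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Mirror descent inequalities}

\begin{proof}[Proof of Lemma~\ref{lem:md}]
Let $\bar z=(1-\zeta)z^\pi+\zeta z^0\in\cZ'$. Condition \eqref{eq:update} and the three-point identity for Bregman divergences give
\[
 g_t(z_{t+1})-g_t(\bar z)\le\cB(\bar z,z_t)-\cB(\bar z,z_{t+1})-\cB(z_{t+1},z_t)+1/T .
\]
Add $g_t(z_t)-g_t(z_{t+1})$ and sum over $t$. Since $\Psi$ is convex,
\[
 \sum_t\bigl[g_t(z_t)-g_t(\bar z)\bigr]\le\cB(\bar z,z^0)+\sum_t\Delta_t+1 .
\]
Also $g_t(\bar z)\le g_t(z^\pi)+\zeta g_t(z^0)$, because $g_t$ is linear and nonnegative on $\cZ$.

It remains to bound $\cB(\bar z,z^0)$. The entry $(w,i,j)$ of $\nabla\Psi(z^0)$ depends only on $w$, and $\sum_{i,j}(\bar z-z^0)_{wij}=0$. Thus $\cB(\bar z,z^0)=\Psi(\bar z)-\Psi(z^0)$. Each $\Psi_\nu$ is nonpositive on $\cZ$, and $-\Psi_\nu(z^0)=D_\nu$ for $\nu=1,2$. The $MK$ numbers $y_{mi}$ sum to $V$, so concavity gives $-\Psi_3(z^0)\le D_3$.
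\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Let $\phi''(x)=x^{-1-\theta}$ with $\theta\ge0$, and let $\cB_\phi$ be the Bregman divergence of $\phi$. For $x,x',\eta>0$ and $\lambda\ge0$,
\begin{equation}\label{eq:scalar}
 \lambda(x-x')-\cB_\phi(x',x)/\eta\le\tfrac12\eta\lambda^2x^{1+\theta}.
\end{equation}
Indeed, the left side is nonpositive if $x'\ge x$. Otherwise $\cB_\phi(x',x)\ge\frac12x^{-1-\theta}(x-x')^2$, and maximizing over $x-x'$ proves the claim. The summands of $\Psi_1$ and $\Psi_2$ have $\theta=0$, and those of $\Psi_3$ have $\theta=\beta$.

Drop the round index. Since $[v]$ is a union of blocks, for every plan $z'$ with marginals $x'$ and $y'$,
\[
 g(z')=\sum_i\sum_{w\le v}c_ix'_{wi}
 +\sum_{i:n_i\ge1}\ \sum_{w\le v,\ j>n_i}h_iz'_{wij}
 +\sum_{i:n_i=0}\ \sum_{m:B_m\subseteq[v]}h_iy'_{mi}.
\]
The marginals are linear in the plan, so $\cB$ is a sum of scalar divergences in the coordinates of $x$, $z$ and $y$. Apply \eqref{eq:scalar} to each coordinate. Using $\sum_{m:B_m\subseteq[v]}y_{mi}^{1+\beta}\le X_i^{1+\beta}$, we obtain
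\[
 \Delta\le\frac{\eta_1}2\sum_ic_i^2X_i
 +\frac{\eta_2}2\sum_{i:n_i\ge1}h_i^2Y_i
 +\frac{\eta_3}2\sum_{i:n_i=0}h_i^2X_i^{1+\beta}.
\]
The first sum is at most $V$. A venue with $n_i\ge1$ has $X_i>1$, so the second sum has at most $\min\{K,V\}$ terms. Each has mean at most one by Lemma~\ref{lem:moments}. If $n_i=0$, then $X_i=Y_i$. The third sum therefore has mean at most $\sum_iX_i^\beta\le K^{1-\beta}V^\beta$. This proves the first claim.

Under the confidence tuning, express the terms with $n_i=0$ in the coordinates of $z$ and include them in the second sum. The claim then follows from $h_i^2Y_i\le h_i$ and $\eta_2=\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $Y_i(n;z^0)\le V/K$ for every $n\ge0$,
\begin{equation}\label{eq:uniform}
 g_t(z^0)\le\frac VK\sum_i(c_{t,i}+h_{t,i}).
\end{equation}
As $c_{t,i}+d_{t,i}\le1$, this gives $\zeta\sum_t\E g_t(z^0)\le1$. Apply \eqref{eq:linearize} conditionally in each round, and then use Lemmas~\ref{lem:md} and~\ref{lem:stability}:
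\[
 \E R_T(\pi)\le\sum_\nu\Bigl(\frac{D_\nu}{\eta_\nu}+\frac{T\eta_\nu S_\nu}2\Bigr)+2
 =\sum_\nu\sqrt{2TD_\nu S_\nu}+2 .
\]
We have $D_1S_1=V^2\ln K$. If $V\le K$, then $S_2\ln(KV)\le2V\ln K$. If $V>K$, then
\[
 S_2\ln(KV)=2K\ln K+K\ln(V/K)\le2V\ln K+V/e\le3V\ln K .
\]
Hence $D_2S_2\le3V^2\ln K$ in both cases. Finally, $\beta\le1/2$ and $M^\beta\le e$ give $D_3S_3\le2eKV(2+\ln M)$. The theorem follows because $\sqrt2+\sqrt6<4$ and $\sqrt{4e}<4$. \qed

\subsection{Proof of Theorem~\ref{thm:hp}}

Put $Q=\sqrt{TVK\Lambda}$, so that $Q=\gamma KT=V\Lambda/\gamma$. The regret never exceeds $TV$. We may therefore assume $K\Lambda\le TV$, which gives $K\Lambda\le Q$.

Let $\theta_t\in\{0,1\}$ be determined before the rounding in round $t$. By Lemma~\ref{lem:moments}, $\exp(\gamma\sum_{t'\le t}\theta_{t'}(h_{t',i}-d_{t',i}))$ is a supermartingale. Thus, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:ix}
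 \sum_{t=1}^T\theta_t(h_{t,i}-d_{t,i})\le\Lambda/\gamma .
\end{equation}
Use this with $\theta_t=1$ for each $i$, and with $\theta_t=\one\{w\le v_t,\ j>n_{t,i}\}$ for each triple $(w,i,j)$. The total failure probability is at most $(K+KV^2)e^{-\Lambda}\le2\delta/3$. Also $0\le\sum_ic_{t,i}\xi_{t,i}\le V$. By the Azuma--Hoeffding inequality, except with probability $\delta/3$,
\[
 \sum_{t,i}c_{t,i}(\xi_{t,i}-p_{t,i})\le V\sqrt{T\ln(3/\delta)/2}.
\]

Suppose all these bounds hold. Then $\gamma\sum_{t,i}h_{t,i}\le\gamma KT+K\Lambda\le2Q$. In particular $\sum_{t,i}h_{t,i}\le2KT$, and \eqref{eq:uniform} gives $\zeta\sum_tg_t(z^0)\le3$. For every list, \eqref{eq:mass} and \eqref{eq:ix} give
\begin{align*}
 \sum_{t,i}(h_{t,i}-d_{t,i})\bigl(u_i^\pi(v_t)-n_{t,i}\bigr)_+
 &=\sum_{w,i,j}z^\pi_{wij}\sum_t\one\{w\le v_t,\ j>n_{t,i}\}(h_{t,i}-d_{t,i})\\
 &\le V\Lambda/\gamma=Q .
\end{align*}
Moreover $D_2/\eta_2\le Q$. Lemmas~\ref{lem:oneround}, \ref{lem:md} and~\ref{lem:stability} now yield, for every $\pi$,
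\begin{align*}
 R_T(\pi)&\le V\sqrt{2T\ln K}+V\sqrt{T\ln(3/\delta)/2}
 +2Q+\tfrac32\gamma\sum_{t,i}h_{t,i}+4\\
 &\le2V\sqrt{T\ln(3K/\delta)}+5Q+4 .
\end{align*}
The last step uses the Cauchy--Schwarz inequality on the first two terms. \qed

\subsection{Running time}\label{app:time}

Every coordinate of a point in $\cZ'$ is at least $1/(TKV^2)$. Hence $h_{t,i}\le TKV^2$, and $F=g_t+\cB(\cdot,z_t)$ has an $H$-Lipschitz gradient on $\cZ'$ for some $H\ge1$ polynomial in $K,V,T$. The squared diameter of $\cZ'$ is at most $2V$. If $\hat z\in\cZ'$ minimizes $F$ to within $\varepsilon$, then for all $z\in\cZ'$ and $\theta\in(0,1]$,
\[
 -\varepsilon\le F\bigl(\hat z+\theta(z-\hat z)\bigr)-F(\hat z)
 \le\theta\langle\nabla F(\hat z),z-\hat z\rangle+\theta^2HV .
\]
Taking $\theta=1/(2HVT)$ and $\varepsilon=1/(4HVT^2)$ gives \eqref{eq:update}.

On a compact convex set of diameter $\rho$, the Frank--Wolfe method for a convex function with $H$-Lipschitz gradient has feasible iterates and error at most $2H\rho^2/(k+2)$ after $k$ steps \cite{Jaggi2013}. Polynomially many steps therefore suffice. Each step minimizes a linear function over $\cZ'$, which is a minimum-cost assignment of $V$ units to $KV$ slots.

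\section{Proofs of the Lower Bounds}\label{app:lower}

We use standard facts about mutual information $I$ and relative entropy \cite{Cover2006}, measured in nats. In both proofs a hidden parameter $\Theta$ is drawn at the start and determines a list. A lower bound on the regret averaged over $\Theta$ then holds for some fixed value of $\Theta$, and hence for a fixed adversary and list. Regret equals the list's total fill minus the learner's total fill.

\subsection{Proof of Lemma~\ref{lem:experts}}

Let $\Theta$ be uniform on $[K]$, let $v_t=V$, and put $\epsilon=\min\{1/2,\sqrt{\ln K/(10T)}\}$. Given $\Theta$, the liquidities are independent and take values in $\{0,V\}$, with
$\Prob(s_{t,i}=V\mid\Theta)=\frac12+\epsilon\one\{i=\Theta\}$.
The list sends every unit to $\Theta$.

Choose a uniformly random round $t$, and draw a venue $J$ from the distribution $a_t/V$. With $\alpha=\Prob(J=\Theta)$, the average regret is $\epsilon TV(1-\alpha)$. Comparing the law of all liquidities with that of fair coins gives $I(\Theta;J)\le4T\epsilon^2\le0.4\ln K$. Fano's inequality gives $I(\Theta;J)\ge\alpha\ln K-H_2(\alpha)$, where $H_2$ is the binary entropy. If $\alpha\ge0.9$, then $H_2(\alpha)<0.33<\frac12\ln K$, and the two bounds contradict each other. Thus the regret is at least $\epsilon TV/10$, which proves the lemma. \qed

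\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction.}
Put
\[
 b=\lfloor V/M\rfloor,\quad N=\lfloor T/M\rfloor,\quad k=\lfloor(K-1)/b\rfloor,\quad
 r=\min\Bigl\{\frac1{32k},\ \sqrt{\frac{\ln(2M)}{32Nk}}\Bigr\}.
\]
Since $K-1\ge16V$, we have $k\ge16M$. There are $M$ stages of $N$ rounds each, and the volume in stage $m$ is $mb$. Any later rounds have volume $Mb$ and zero liquidity. They contribute no regret, and we ignore them.

One venue is \emph{safe}: its liquidity is $0$ or $V$ with equal probability. Another $bk$ venues are \emph{risky} and form $b$ groups of size $k$. The remaining venues have zero liquidity. For $m\in[M]$ and $j\in[b]$, draw $\Theta_{m,j}$ independently and uniformly from group $j$. In a round $t$ of stage $m$, call a risky venue \emph{good} if it equals $\Theta_{m',j}$ for some $m'\le m$ and some $j$. Let $G_{t,i}$ indicate that venue $i$ is good.

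Let $\cH_t$ consist of the learner's random seed and all allocations and fills before round $t$. Thus $a_t$ is $\cH_t$-measurable. Let $\cH$ be the corresponding history at the end of stage $M$. Define recursively
\[
 q_{t,i}=\Prob(G_{t,i}=1\mid\cH_t),\qquad
 \epsilon_{t,i}=
 \begin{cases}
 r/q_{t,i},&1/(8k)\le q_{t,i}\le1/2,\\
 0,&\text{otherwise}.
 \end{cases}
\]
In the first case we call the pair $(t,i)$ \emph{open}. Always $\epsilon_{t,i}\le8kr\le1/4$. Given $\Theta$ and the past, the liquidities in round $t$ are independent. A risky venue has $s_{t,i}\in\{0,1\}$, with $s_{t,i}=1$ having probability
\[
 \tfrac12+(2G_{t,i}-1)\epsilon_{t,i}.
\]
By Bayes' rule, $q_{t,i}$ is a function of the past allocations and fills alone. The adversary therefore does not need the learner's seed.

The list has $\Theta_{m,j}$ in position $(m-1)b+j$, unless that venue has already appeared. All other positions hold the safe venue. In each round it sends one unit to every good venue and the rest to the safe venue. Let $\bar R$ be the expected regret against this list.

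\paragraph{Two bounds on the regret.}
Let $\chi_{t,i}=\one\{a_{t,i}\ge1\}$. All sums over $i$ below run over risky venues. Given $\cH_t$, the list's expected fill is $v_t/2+\sum_iq_{t,i}\epsilon_{t,i}$. The learner's expected fill is at most $v_t/2+\sum_i\chi_{t,i}(2q_{t,i}-1)\epsilon_{t,i}$. Consequently
\[
 \bar R\ge\E\sum_{t,i}\epsilon_{t,i}\bigl[q_{t,i}(1-\chi_{t,i})+(1-q_{t,i})\chi_{t,i}\bigr].
\]
For an open pair, the bracket is at least $q_{t,i}$ and at least $\chi_{t,i}/2$. Hence
\begin{equation}\label{eq:two}
 \bar R\ge r\,\E\bigl|\{\text{open pairs}\}\bigr|,\qquad
 \bar R\ge\tfrac12\,\E\sum_{t,i}\epsilon_{t,i}\chi_{t,i}.
\end{equation}

\paragraph{The price of information.}
Given $\cH_t$, the information that the fills in round $t$ carry about $\Theta$ is at most their expected relative entropy from any reference law that does not depend on $\Theta$. Take the law in which no venue is good and the same $\epsilon_{t,i}$ are used. For $\epsilon\le1/4$, the relative entropy of Bernoulli$(\frac12+\epsilon)$ from Bernoulli$(\frac12-\epsilon)$ is
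\[
 2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le16\epsilon^2 .
\]
The information in round $t$ is therefore at most
$16\sum_i\chi_{t,i}q_{t,i}\epsilon_{t,i}^2=16r\sum_i\chi_{t,i}\epsilon_{t,i}$.
The independence of the $\Theta_{m,j}$, the chain rule and \eqref{eq:two} give
\begin{equation}\label{eq:price}
 \sum_{m,j}I(\Theta_{m,j};\cH)\le I(\Theta;\cH)\le32r\bar R .
\end{equation}

\paragraph{Cleared venues.}
Let $C_m$ be the set of risky venues with $q_{t,i}<1/(8k)$ in some round of stage $m$. We call them \emph{cleared} in that stage, and write
\[
 f=\frac1{Mbk}\sum_{m=1}^M\E|C_m|
\]
for the average cleared fraction. A venue is rarely cleared after it becomes good:
\begin{equation}\label{eq:false}
 \Prob\Bigl(\Theta_{m,j}\in\bigcup_{m'\ge m}C_{m'}\Bigr)\le\frac18 .
\end{equation}
To see this, fix $i$ in group $j$. Let $\sigma_i$ be the first round in stages $m,\dots,M$ with $q_{t,i}<1/(8k)$, or infinity if there is none. The event $\{\sigma_i=t\}$ is $\cH_t$-measurable, and $\Theta_{m,j}=i$ implies $G_{t,i}=1$ in these stages. Thus
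\[
 \Prob(\Theta_{m,j}=i,\ \sigma_i=t)\le\E\bigl[q_{t,i}\one\{\sigma_i=t\}\bigr]
 \le\frac{\Prob(\sigma_i=t)}{8k}.
\]
Summing over $t$ and over the $k$ venues of the group proves \eqref{eq:false}.

We now show, by considering two cases for $f$, that
\begin{equation}\label{eq:goal}
 \bar R\ge rMNbk/8 .
\end{equation}

\paragraph{The case $f\le3/4$.}
We have $\E q_{t,i}\le M/k\le1/16$, so $\Prob(q_{t,i}>1/2)\le1/8$. A pair $(t,i)$ in stage $m$ is open unless $i\in C_m$ or $q_{t,i}>1/2$. The expected fraction of open pairs is therefore at least $1-f-1/8\ge1/8$. There are $MNbk$ pairs, so \eqref{eq:two} gives \eqref{eq:goal}.

\paragraph{The case $f>3/4$.}
Let $\bar I$ be the average of $I(\Theta_{m,j};\cH)$ over the $Mb$ pairs $(m,j)$. We claim that
\begin{equation}\label{eq:info}
 \bar I\ge\tfrac18\ln(2M).
\end{equation}
Let $\Q$ be the law under which $\Theta$ and $\cH$ keep their marginals but are independent. Then $I(\Theta_{m,j};\cH)$ is the relative entropy between the laws of $(\Theta_{m,j},\cH)$ under $\Prob$ and $\Q$.

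First consider the events $\{\Theta_{m,j}\in C_m\}$. Their average $\Q$-probability is $f$, and each has $\Prob$-probability at most $1/8$ by \eqref{eq:false}. Pinsker's and Jensen's inequalities give $\bar I\ge2(f-1/8)^2>3/4$. This proves \eqref{eq:info} for $M<8$.

For $M\ge8$, put $A_1=\varnothing$ and
\[
 A_m=C_{m-1}\setminus\bigcup_{m'\ge m}C_{m'}\quad(2\le m\le M),
 \qquad E_{m,j}=\{\Theta_{m,j}\in A_m\}.
\]
The set $A_m$ consists of the venues cleared for the last time in stage $m-1$. These sets are disjoint and determined by $\cH$. Hence the average of $\Q(E_{m,j})$ is at most $1/M$.

Under $\Prob$, the variable $\Theta_{m,j}$ is independent of the history before stage $m$, and thus of $C_{m-1}$. Therefore
\[
 \frac1{Mb}\sum_{m=2}^M\sum_{j=1}^b\Prob(\Theta_{m,j}\in C_{m-1})
 =\frac1{Mbk}\sum_{m=1}^{M-1}\E|C_m|\ge f-\frac1M .
\]
By \eqref{eq:false}, the average of $\Prob(E_{m,j})$ is at least $f-1/M-1/8\ge1/2$. The variational formula for relative entropy, applied to the function $(\ln M)\one_{E_{m,j}}$, gives
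\[
 I(\Theta_{m,j};\cH)\ge\Prob(E_{m,j})\ln M-\ln\bigl(1+M\,\Q(E_{m,j})\bigr).
\]
Averaging and using Jensen's inequality, we obtain for $M\ge8$
\[
 \bar I\ge\tfrac12\ln M-\ln2\ge\tfrac16\ln M\ge\tfrac18\ln(2M).
\]
This proves \eqref{eq:info}. By \eqref{eq:price}, $\bar R\ge Mb\ln(2M)/(256r)$. Since $\ln(2M)\ge32Nkr^2$, inequality \eqref{eq:goal} follows.

\paragraph{Simplifying the bound.}
Substituting the value of $r$ in \eqref{eq:goal} gives
\[
 \bar R\ge\min\Bigl\{\frac{(MN)(Mb)}{256M},\
 \frac{\sqrt{(MN)(Mb)(bk)\ln(2M)}}{8\sqrt{32}}\Bigr\}.
\]
The theorem follows from $MN\ge T/2$, $Mb\ge V/2$ and $bk\ge K/4$. \qed

\section{Proof of the Minimax Theorem}\label{app:minimax}

Write
\[
 \tau=TV/K,\qquad \lambda=\ln(2+\min\{V,\tau\}),\qquad
 A=V\sqrt{T\ln K},\qquad B=\sqrt{TVK\lambda}.
\]
We must show that $\cR^*$ has order $\min\{TV,A+B\}$. All implied constants below are universal.

\paragraph{Upper bound.}
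Every policy has regret at most $TV$. This suffices when $\tau<1$, since then $B\ge TV\sqrt{\ln2}$. If $\tau\ge V$, Theorem~\ref{thm:upper} with $M=V$ gives $O(A+B)$.

Suppose $1\le\tau<V$. Put $b=\lceil V/\tau\rceil$ and $M=\lfloor V/b\rfloor$, so that $1\le M\le\tau$. Run RS-MD on the volumes $b\lfloor v_t/b\rfloor$, with maximum volume $Mb$, and send the leftover units to venue $1$. If the rounded volume is zero, give RS-MD a dummy round with zero losses. The actual allocation is coordinatewise at least the one proposed in any other round, so the required feedback is available.

The leftover units add at most $b-1$ to the learner's loss per round and cannot reduce the loss of a list. The additional regret is at most
\[
 T(b-1)\le TV/\tau=K\le\sqrt{TVK}.
\]
Since $2+\ln M=O(\lambda)$, Theorem~\ref{thm:upper} again gives $O(A+B)$. Section~\ref{app:time} bounds the running time.

\paragraph{Lower bound.}
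By Lemma~\ref{lem:experts}, $\cR^*=\Omega(\min\{TV,A\})$. It remains to prove $\cR^*=\Omega(\min\{TV,B\})$. If $K\le16V$, then
\[
 K\lambda\le K\ln K+K\ln(3V/K)\le16V\ln K+3V/e,
\]
so $B=O(A)$ and we are done.

Let $K>16V$. If $\tau\le1$, Theorem~\ref{thm:lower} with $M=1$ gives $\cR^*=\Omega(TV)$. If $\tau>1$, take $M=\min\{V,\lceil\tau^{1/3}\rceil\}$. This is at most $T$ because $\tau<T$. Moreover
\[
 \ln(2M)\ge\tfrac13\ln\bigl(8\min\{V,\tau\}\bigr)\ge\frac\lambda3,
 \qquad
 \frac{TV}M\ge\frac{K\tau^{2/3}}2 .
\]
Since $B\le K\sqrt{\tau\ln(2+\tau)}=O(K\tau^{2/3})$, both terms of the minimum in Theorem~\ref{thm:lower} are $\Omega(B)$. \qed

\clearpage
\end{document}
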